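\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\Rb{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\1{\mathbf 1}
\def\Span{\operatorname{span}}

\title{Exact Multiple Robust Conformal Inference for Missing Data:\\ Conditional Coverage under Any of $K$ Outcome Models at Cost $K/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with outcomes missing at random, given $J$ working propensity models and $K$ working outcome models. We construct a single prediction set with two guarantees that hold at every sample size $n$. If any propensity model is correct, its marginal coverage is exactly nominal. If any outcome model is correct, its coverage is exactly nominal conditionally on the covariates, at every test point. The outcome models may be arbitrary conditional densities, or linear models with unknown coefficients and scale. The set is obtained from one linear calibration constraint per model. The outcome constraints can be learned from $T$ rounds of imputation, with a conditional coverage error of at most $2\sqrt{\log(2n+2)/T}$. For arbitrary densities, one of them correct, and under overlap alone, the realized conditional coverage has mean squared error $O((J+K)/n)$. For a smooth outcome density the excess length has the same order. A matching lower bound shows that conditional validity costs $K/n$ in the worst case, whereas marginal validity requires only $\log K/n$ in the same mean squared error.
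\end{abstract}

\section{Introduction}

A prediction interval for a new outcome $Y_{n+1}$ with covariates $X_{n+1}$ should contain that outcome with a prescribed probability $1-\alpha$. When some past outcomes are missing, the complete cases do not represent the population, and an interval calibrated on them can miss this target. Let $R$ indicate that $Y$ is observed. Under the missing at random (MAR) assumption, $R$ and $Y$ are independent given $X$. The bias can then be removed with a model for the propensity score $\pi(x)=\P(R=1\mid X=x)$, or with a model for the conditional density $f(y\mid x)$. An analyst seldom knows which model to trust. A multiple robust procedure accepts several of each kind and should work when any one of them is right.

\subsection{Conformal Inference}

Conformal prediction \citep{vovk2005} gives marginal coverage, $\P\{Y_{n+1}\in\hat C(X_{n+1})\}\ge1-\alpha$, for exchangeable data. Its weighted version \citep{tibshirani2019} does the same under MAR when $\pi$ is known. An individual with covariates $x$ is more interested in conditional coverage,
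\[
\P\{Y_{n+1}\in\hat C(x)\mid X_{n+1}=x\}\ge1-\alpha\quad\text{for every }x .
\]
For continuous covariates, no informative procedure has this property without a restriction on $f$, even if nothing is missing \citep{vovk2012,lei2014,barber2021}. The most one can ask of a multiple robust interval is therefore marginal coverage when a propensity model is correct, and conditional coverage when an outcome model is correct.

The second requirement is the harder one. The union of the intervals of all outcome models is conditionally valid, but its length does not approach that of the correct interval. The interval of a selected model is short, but it fails wherever the selected model and the true one disagree.

\subsection{Multiple Robust Estimation}

\citet{han2013} showed that a mean can be estimated consistently whenever one of $J$ propensity models or $K$ outcome models is correct, by imposing one calibration constraint for each model. Extensions include \citet{han2014}, \citet{chan2014} and \citet{han2019}.

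\citet{tang2025} brought this idea to conformal inference, and their paper is our starting point. They calibrate the quantile of the absolute residuals with $J+K$ constraints, using repeated imputations from the outcome models, and they aim at marginal coverage, conditional coverage and short length. Their guarantees are asymptotic, with $J$ and $K$ fixed. Their interval also has the same width at every $x$. Under Gaussian noise with standard deviation $\sigma(x)$, its limit $\mu_0(x)\pm q^\ast$ has conditional coverage $2\Phi\{q^\ast/\sigma(x)\}-1$, so their conditional statement does not extend to heteroskedastic noise. We ask whether both coverage guarantees can hold exactly in finite samples, and how much each additional outcome model must cost.

\subsection{Related Works}

Doubly robust prediction sets were developed by \citet{lei2021} and \citet{yang2024}, with guarantees that are asymptotic or carry a remainder term. The closest work to ours in method is \citet{gibbs2025a}; see also \citet{gibbs2025b}. They randomize the dual variable of a quantile regression and obtain exact coverage under every covariate shift in a given finite-dimensional space. We use their construction, and the marginal half of Theorem~\ref{thm:cover} is their argument adapted to MAR. Their guarantee concerns finitely many averages over $x$. Our main observation is that adding $K$ suitably chosen vectors to the space turns it into a guarantee at every $x$, under each of $K$ models. \citet{duchi2025} studies the sample-conditional coverage of such quantile regressions for a fixed space.

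Within a single model, exact prediction limits are classically obtained from sufficient statistics or pivots \citep{faulkenberry1973,lawless2005}. Conformal scores built from a fitted conditional distribution give asymptotic conditional coverage \citep{eck2019,chernozhukov2021}, and we borrow these scores. Prediction after choosing among models is studied by \citet{leeb2009}, \citet{wang2026} and \citet{min2026}. To our knowledge, none of these works gives exact conditional coverage simultaneously under an arbitrary list of outcome models, or determines its cost.

We choose the additional vectors by the approachability argument of \citet{blackwell1956}, with a standard potential function \citep{cesa2006}. \citet{principato2025} use approachability for a different purpose, namely long-run coverage and efficiency in online conformal prediction.

\subsection{Summary}

Our contributions are as follows.
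\begin{itemize}
\item We show that one linear constraint per model suffices for exact multiple robustness. Coverage is exact marginally under any of the $J$ propensity models and exact conditionally under any of the $K$ outcome models (Theorem~\ref{thm:cover}). The conditional guarantee needs no overlap, no smoothness and no separation between the models.
\item We give an algorithm that learns the constraints from imputed data. Its coverage error is controlled by the number of imputations, so computation alone makes it as small as desired.
\item We prove that the mean squared error of the realized conditional coverage, and the excess length, are of order $(J+K)/n$ (Theorems~\ref{thm:accuracy} and~\ref{thm:length}). The first bound has universal constants and extends to the case where every model is wrong.
\item We prove that the order $K/n$ cannot be improved by any conditionally valid procedure (Theorem~\ref{thm:lower}). In the worst case, conditional multiple robustness has vanishing cost if and only if $K=o(n)$.
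\end{itemize}
Section~\ref{sec:method} describes the method and Section~\ref{sec:theory} states the results. All proofs are in the Supplementary Materials. The paper is theoretical and reports no experiments.

\section{Methodology}\label{sec:method}

\subsection{Working Models and Conformity Scores}\label{sec:models}

We observe a calibration sample $(X_i,R_i,R_iY_i)_{i=1}^n$, a test covariate $X_{n+1}$, and an independent training sample of size $n$. Outcomes are real, and covariates lie in a standard Borel space. The working models are $J\ge0$ positive functions and $K\ge1$ jointly measurable conditional Lebesgue densities,
\[
\Pi=\{\pi^1(x),\dots,\pi^J(x)\},\qquad \mathcal F=\{f^1(y\mid x),\dots,f^K(y\mid x)\}.
\]
Propensity model $j$ is \emph{correct} if $\pi=\pi^j$. We treat the outcome models in two settings.

\paragraph{General setting.} Outcome model $k$ is \emph{correct} if $f=f^k$. From the training sample we obtain an everywhere positive pilot density $\hat f(y\mid x)$, with distribution function $\hat F$. The conformity score $s(x,y)$ is any function such that $s(x,Y)$ is uniform on $(0,1)$ when $Y\sim\hat f(\cdot\mid x)$. The choice $s=\hat F(y\mid x)$ will give half-lines, and $s=|2\hat F(y\mid x)-1|$ will give intervals. Since $\hat f>0$, the score has a Lebesgue density whenever $Y$ does. The \emph{default pilot} is
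\begin{equation}\label{pilot}
\hat f(y\mid x)=(1-1/n)\,f^{\hat k}(y\mid x)+\phi(y)/n ,
\end{equation}
where $\hat k$ maximizes the likelihood of the complete training cases and $\phi$ is the standard normal density. In this setting we put $p=0$ and $\sigma=1$.

\paragraph{Linear setting.} A feature map $z(x)\in\Rb^p$ is given. Outcome model $k$ is \emph{correct} if
\[
Y=z(X)^\top\beta+\sigma e,\qquad e\mid X\sim f^k(\cdot\mid X),
\]
for some unknown $\beta\in\Rb^p$ and $\sigma>0$. The score is $s(x,y)=y$, and no training sample is needed. For example, the Gaussian, heavy-tailed and heteroskedastic scenarios simulated by \citet{tang2025} form one such family with $K=3$ and $p=5$.

In both settings we write
\[
d=1+J+K+p .
\]

\subsection{Double Calibration}\label{sec:double}

Fix a level $\tau\in(0,1)$. Let $I=\{i\le n:R_i=1\}\cup\{n+1\}$ and $N=|I|$. In this subsection we relabel these points as $1,\dots,N$, with the test point last.

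For a linear subspace $V\subset\Rb^N$ and a vector $S\in\Rb^N$, define
\begin{equation}\label{rank}
\eta(S;V)=\operatorname*{arg\,max}\big\{\langle\eta,S\rangle:\ \eta\in[\tau-1,\tau]^N,\ \eta\perp V\big\},
\end{equation}
taking the maximizer of smallest Euclidean norm. Up to a shift, these are the regression rank scores of \citet{gutenbrunner1992}. They have three properties that we use throughout.
\begin{itemize}
\item[(P1)] $\eta(\sigma S+v;V)=\eta(S;V)$ for $\sigma>0$ and $v\in V$. Permuting the coordinates of $S$ and $V$ permutes those of $\eta$.
\item[(P2)] $\eta_i(S;V)$ is nondecreasing in $S_i$.
\item[(P3)] $\langle\eta(S;V),S\rangle=\min_{v\in V}\sum_i\rho_\tau(S_i-v_i)$, where $\rho_\tau(u)=u\{\tau-\1(u<0)\}$.
\end{itemize}
Property (P1) is immediate. Property (P2) follows from $\langle\eta(S';V)-\eta(S;V),S'-S\rangle\ge0$, and (P3) is linear programming duality.

Given $V$, draw $\xi$ uniformly from $(\tau-1,\tau)$. Let $S(y)$ be the vector of scores of the $N$ points, with $y$ in place of the test outcome. Following \citet{gibbs2025a}, put
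\begin{equation}\label{set}
\hat C_\tau=\{y:\ \eta_N(S(y);V)\le\xi\}.
\end{equation}
By (P2) this is a sublevel set of $s(X_N,\cdot)$. Averaging over $\xi$ alone,
\begin{equation}\label{key}
\P\{Y_N\in\hat C_\tau\mid\text{everything except }\xi\}=\tau-\eta_N(S(Y_N);V).
\end{equation}
It remains to choose $V$. It will depend on the covariates but not on the calibration outcomes.

\paragraph{First calibration: the propensity models.} Let $V_0\subset\Rb^N$ be spanned by the constant vector, the $J$ vectors $(1/\pi^j(X_i))_{i\le N}$ and, in the linear setting, the $p$ columns of $(z(X_i)^\top)_{i\le N}$. We require $V\supset V_0$.

\paragraph{Second calibration: the outcome models.} An \emph{imputation from model $k$} is the vector $S^k=(s(X_i,Y_i^k))_{i\le N}$, where the $Y_i^k\sim f^k(\cdot\mid X_i)$ are drawn independently. With the covariates held fixed, define
\[
m^k(V)=\E\,\eta(S^k;V)\in\Rb^N .
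\]
By \eqref{key}, the $i$th coordinate of $m^k(V)$ is the conditional undercoverage under model $k$ when point $i$ is the test point. We want all $NK$ coordinates to vanish, and we allow ourselves only $K$ further dimensions. This is possible because $m^k(V)$ is always orthogonal to $V$: if the pattern of undercoverage is itself placed in $V$, it cannot be reinforced.

\begin{proposition}[Exact calibration]\label{prop:exact}
For every configuration of covariates there is a probability distribution $\nu$ on the subspaces $V\supset V_0$ of dimension at most $d$ such that
\[
\int m^k(V)\,\nu(dV)=0,\qquad k=1,\dots,K .
\]
It can be chosen as a measurable function of the covariates that is equivariant under their permutations.
\end{proposition}

Algorithm~\ref{alg} is a constructive version. It keeps a running total $c^k$ of the undercoverage seen in imputations from model $k$, and uses these totals as the next constraints. The function $\sinh$ is applied coordinatewise.

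\begin{algorithm}[ht]
\caption{Multiple robust prediction set with learned constraints}\label{alg}
\begin{algorithmic}[1]
\Require Complete cases, test covariate, level $\tau$, models $\Pi$ and $\mathcal F$, score $s$, number of imputations $T$.
\State Form $V_0$. Set $\lambda=\sqrt{\log(2n+2)/T}$ and $c^1=\dots=c^K=0\in\Rb^N$.
\For{$t=1,\dots,T$}
\State Set $V_t=V_0+\Span\{\sinh(\lambda c^1),\dots,\sinh(\lambda c^K)\}$.
\State For each $k$, draw a fresh imputation $S^k$ and add $\eta(S^k;V_t)$ to $c^k$.
\EndFor
\State Draw $V$ uniformly from $V_1,\dots,V_T$, draw $\xi$, and return $\hat C_\tau$ in \eqref{set}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Calibration by imputation]\label{prop:alg}
For every configuration of covariates and every $k$, the subspace drawn in Algorithm~\ref{alg} satisfies
\[
\|\E\,m^k(V)\|_\infty\le\delta_T:=2\sqrt{\log(2n+2)/T}.
\]
\end{proposition}

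We write $T=\infty$ for the procedure that draws $V$ from the distribution $\nu$ of Proposition~\ref{prop:exact}, and we put $\delta_\infty=0$.

\paragraph{Equal-tailed interval.} With the increasing score $\hat F(y\mid x)$, or $y$ in the linear setting, $\hat C_\tau$ is a lower half-line. Running the construction separately at two levels gives the interval
\begin{equation}\label{interval}
\hat C_{\mathrm{MR}}=\hat C_{1-\alpha/2}\setminus\hat C_{\alpha/2}.
\end{equation}

\begin{remark}[Computation]
For each test point, Algorithm~\ref{alg} solves \eqref{rank} $KT$ times, with $N$ variables and at most $d$ equality constraints. By (P2), the boundary of \eqref{set} can be found by bisection. The calibration only draws samples from the outcome models. Proposition~\ref{prop:alg} does not use their densities, so it also holds for discrete outcomes and for any score.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

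We use the following conditions.
\begin{enumerate}
\item[(C1).] (\emph{Sampling and MAR}) The training, calibration and test triples $(X,R,Y)$ are i.i.d., and $R\perp Y\mid X$.
\item[(C2).] (\emph{Density}) $Y$ has a conditional Lebesgue density $f(y\mid x)$.
\item[(C3).] (\emph{Overlap and smoothness}) $\pi\ge\pi_0>0$. For some $B\ge1$ and every $x$, the true conditional density $g$ of $Y$ (of $e$ in the linear setting) is $B$-Lipschitz, has its median in $[-B,B]$, and satisfies
\[
B^{-1}\{G(1-G)\}^{3/2}\le g\le B ,
\]
where $G$ is its distribution function.
\end{enumerate}
Coverage needs only (C1). Condition (C3) is used only in Theorem~\ref{thm:length} and restricts only the true model. It allows Gaussian, triangular and Student $t_3$ noise with scale bounded above and below.

\subsection{Marginal and Conditional Coverage}

\begin{theorem}[Exact multiple robustness]\label{thm:cover}
Assume (C1), in either setting. Let $n\ge1$, $1\le T\le\infty$ and $\tau\in(0,1)$.
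\begin{enumerate}
\item[(a)] Let $w\in\mathcal W:=\Span\{1,1/\pi^1,\dots,1/\pi^J\}$ satisfy $\E|\pi(X)w(X)|<\infty$. Then
\[
\E\big[\pi(X_{n+1})w(X_{n+1})\{\1(Y_{n+1}\in\hat C_\tau)-\tau\}\big]=0 .
\]
In particular, if any propensity model is correct, then $\P(Y_{n+1}\in\hat C_\tau)=\tau$.
\item[(b)] If any outcome model is correct, then for all values of the conditioning variables,
\[
\big|\P(Y_{n+1}\in\hat C_\tau\mid X_1,\dots,X_{n+1},R_1,\dots,R_n)-\tau\big|\le\delta_T .
\]
For $T=\infty$ the conditional coverage equals $\tau$.
\end{enumerate}
\end{theorem}

Under a correct propensity model, taking $w=1/\pi-1$ shows that coverage is also exact among the units whose outcome is missing. In (b) the missingness mechanism is arbitrary, and the test point may lie where no complete case can occur.

In the general setting, the score $|2\hat F-1|$ with $\tau=1-\alpha$ gives a two-sided interval with these exact guarantees. For \eqref{interval}, each endpoint has them. Its coverage is therefore at least $1-\alpha$ in case (a), and conditionally at least $1-\alpha-2\delta_T$ in case (b). With finite $T$, replacing $\alpha$ by $\alpha-2\delta_T$ restores conditional validity. The choice $T\ge n^2\log(2n+2)$ gives $\delta_T\le2/n$.

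\subsection{Accuracy under Misspecification}

Exact coverage alone would mean little, since a set that is the whole line with probability $\tau$ and empty otherwise has it too. We therefore examine the \emph{realized conditional coverage}
\[
\Gamma_\tau=\int_{\hat C_\tau}f(y\mid X_{n+1})\,dy ,
\]
which is the coverage given the test covariate, all the data and the randomization. Let
\[
h(x)=\int\Big\{\sqrt{\hat f(y\mid x)}-\sqrt{f(y\mid x)}\Big\}^2dy
\]
be the squared Hellinger error of the pilot.

\begin{theorem}[Realized conditional coverage]\label{thm:accuracy}
Assume (C1) and (C2) in the general setting. For any pilot, any $T$ and any working models, correct or not,
\begin{equation}\label{acc}
\E\big[\pi(X_{n+1})(\Gamma_\tau-\tau)^2\big]\le\frac{8d}{n+1}+80\,\E\big[\pi(X_{n+1})h(X_{n+1})\big].
\end{equation}
If an outcome model is correct and the default pilot is used, the right side is at most
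\begin{equation}\label{acc2}
\frac{8d}{n+1}+\frac{160(2+\log K)}{n}\le\frac{168\,(1+J+K)}{n}.
\end{equation}
The bound \eqref{acc} holds for every equivariant rule that selects, from the covariates and external randomness, a subspace of dimension at most $d$ containing the constants.
\end{theorem}

The theorem assumes nothing about the smoothness of the densities, the design, or the leverage of individual points. The last feature is essential, because we have no control over the shape of the learned constraints.

\begin{remark}[When every model is wrong]
For $\pi>0$, Theorem~\ref{thm:cover}(a) and the Cauchy--Schwarz inequality give
\[
|\P(Y_{n+1}\in\hat C_\tau)-\tau|\le\inf_{w\in\mathcal W}\big\{\E[\pi\,(1/\pi-w)^2]\big\}^{1/2}\Big\{\frac{8d}{n+1}+80\,\E[\pi h]\Big\}^{1/2}.
\]
The marginal error is thus a product of a propensity error and an outcome error. This bound and \eqref{acc} also apply to models fitted on the training sample. The exact pointwise guarantee is narrower: it needs a model that is correct in the sense of Section~\ref{sec:models}, and we do not claim it for other nonlinear parameters that have been estimated.
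\end{remark}

\begin{remark}[Screening a large family]
In the general setting, let $L_k$ be the training likelihood of model $k$. Discard the model if $L_k<\epsilon K^{-1}\sum_lL_l$. By Markov's inequality, a correct model is discarded with probability at most $\epsilon$. Theorem~\ref{thm:cover}(b) then holds with $\delta_T+\epsilon$, and in \eqref{acc} the term $K$ in $d$ becomes the expected number of retained models.
\end{remark}

\subsection{Interval Length}

\begin{definition}[Oracle interval]
Let $q_\tau(x)$ be the true conditional $\tau$-quantile of $Y$. The oracle interval is $C^\ast(x)=[q_{\alpha/2}(x),q_{1-\alpha/2}(x)]$. For $M\ge1$, let $W_M(x)$ be the set of points within distance $M\sigma$ of $C^\ast(x)$.
\end{definition}

We measure Lebesgue length, written $|\cdot|$, inside the window $W_M$. Some truncation is needed, because a set that is valid for all $\beta$ must have infinite expected length when there are no complete cases. If outcomes are known to lie in an interval of length at most $M\sigma$, we intersect $\hat C_{\mathrm{MR}}$ with that interval at no loss of coverage, and the next bound applies to its ordinary length.

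\begin{theorem}[Excess length]\label{thm:length}
Assume (C1) and (C3), and suppose that an outcome model is correct. In the general setting use the default pilot. There is a constant $C$ depending only on $\alpha$ and $B$ such that
\[
\E\big|\hat C_{\mathrm{MR}}\cap W_M(X_{n+1})\big|\le\E\big|C^\ast(X_{n+1})\big|+\frac{CM\sigma}{\pi_0}\Big(\frac{1+J+K+p}{n}+\delta_T\Big).
\]
In the linear setting we also have $\E[\pi(X_{n+1})(\Gamma_\tau-\tau)^2]\le C(d/n+\delta_T)$ for $\tau\in\{\alpha/2,1-\alpha/2\}$.
\end{theorem}

The bounds permit endpoint fluctuations of order $\sqrt{d/n}$. Conditional calibration cancels their first-order contribution to the length. The next result shows that what remains is unavoidable.

\begin{theorem}[The cost of conditional validity]\label{thm:lower}
Let $\tau=1-\alpha$, $\pi_0\in(0,1]$ and $2\le K\le n\pi_0$. Take $X$ uniform on $[0,1]$ and $\pi\equiv\pi_0$. There are $K$ outcome models, supported in $[-1,3]$ and satisfying (C3) with an absolute constant $B$, with the following property. Let $\hat C$ be any randomized prediction set, based on $2n$ observations, whose conditional coverage is at least $\tau$ at almost every $x$ under each of the $K$ models. Then, under the first model,
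\[
\E\big|\hat C(X_{n+1})\cap[-1,3]\big|\ge\E|C^\ast(X_{n+1})|+\frac{\tau^2(K-1)}{8n\pi_0}.
\]
If $\hat C$ is always a lower half-line, its realized conditional coverage $\Gamma$ also satisfies
\[
\E\big[\pi(X_{n+1})(\Gamma-\tau)^2\big]\ge\frac{\tau^2(1-\tau)^2(K-1)}{8n}.
\]
\end{theorem}

For $J+p=O(K)$ and $\delta_T=O(K/n)$, the upper and lower bounds on the excess length have the same order $K/(n\pi_0)$. We make no claim of optimality in $J$ or $p$ separately.

\begin{remark}[An exponential gap]
If the second calibration is omitted, so that $V=V_0$, then Theorem~\ref{thm:cover}(a) still holds. Theorem~\ref{thm:accuracy} then gives the rate $(1+J+\log K)/n$. So exponentially many outcome models can be accommodated if coverage is only required marginally. Requiring it at every $x$ changes $\log K$ into $K$, for every procedure.
\end{remark}

\appendix
\section{Supplementary Materials: Proofs}

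We condition on the training sample throughout, except when analysing the default pilot. Subspaces are identified with their orthogonal projectors $P_V$. The map $(S,V)\mapsto\eta(S;V)$ is Borel. Indeed, it is the limit as $\epsilon\downarrow0$ of the projection of $S/\epsilon$ onto $\mathcal K(V)=[\tau-1,\tau]^N\cap V^\perp$, and $\mathcal K(V)$ is continuous in $V$, as shown next.

\subsection{Proof of Proposition~\ref{prop:exact}}

\emph{Continuity.} The set $\mathcal G$ of subspaces of dimension at most $d$ is compact. Let $V_l\to V$. Every limit of points of $\mathcal K(V_l)$ lies in $\mathcal K(V)$. Conversely, if $\eta\in\mathcal K(V)$ then $(\mathrm{Id}-P_{V_l})\eta\to\eta$. Since $0$ is interior to the cube, multiplying these vectors by suitable factors tending to one puts them in $\mathcal K(V_l)$. Thus $\mathcal K(V_l)\to\mathcal K(V)$ in Hausdorff distance. It follows that $\eta(S;V_l)\to\eta(S;V)$ whenever the maximizer over $\mathcal K(V)$ is unique. As $\mathcal K(V)$ is a polytope, this holds for all $S$ outside finitely many hyperplanes. Each $S^k$ has a Lebesgue density, so $m^k$ is continuous on $\mathcal G$ by dominated convergence.

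\emph{Existence.} Let $\mathcal G_0=\{V\in\mathcal G:V\supset V_0\}$, which is compact, and let $m=(m^1,\dots,m^K)$. The set
\[
\mathcal M=\Big\{\int m\,d\nu:\ \nu\text{ a probability distribution on }\mathcal G_0\Big\}\subset\Rb^{NK}
\]
is convex and compact. Let $c=(c^1,\dots,c^K)$ be its point nearest to the origin, so that $\langle c,u\rangle\ge\|c\|^2$ for all $u\in\mathcal M$. The subspace $V=V_0+\Span\{c^1,\dots,c^K\}$ belongs to $\mathcal G_0$. Every $m^k(V)$ is orthogonal to $V$, so $\langle c,m(V)\rangle=0$. Hence $c=0$.

\emph{Measurability and symmetry.} Write $\mathbf x$ for the configuration, and let $A(\mathbf x)$ be the matrix of the vectors that span $V_0$. The function
\[
(\mathbf x,\nu)\mapsto\Big\|\int m\,d\nu\Big\|+\int\|(\mathrm{Id}-P_V)A(\mathbf x)\|\,\nu(dV)
\]
is measurable in $\mathbf x$ and continuous in $\nu$ on the compact metrizable space of distributions on $\mathcal G$. Every such function has a minimizer that is measurable in $\mathbf x$, by the measurable maximum theorem \citep[Theorem 18.19]{aliprantis2006}. We have shown that the minimum is zero. Finally, apply a uniformly random permutation to the points, use this minimizer, and undo the permutation. By (P1) the resulting distribution is still calibrated, and it is equivariant. \qed

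\subsection{Proof of Proposition~\ref{prop:alg}}

The claim is trivial if $\lambda>1$, so assume $\lambda\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\cosh(a+u)\le(1+u^2)\cosh a+u\sinh a .
\]
Fix $k$, and let $\Psi=\sum_i\cosh(\lambda c_i^k)$. In each round, the increment of $c^k$ has coordinates in $[-1,1]$ and is orthogonal to $\sinh(\lambda c^k)\in V_t$. So each round multiplies $\Psi$ by at most $1+\lambda^2$. After $T$ rounds,
\[
\tfrac12\exp(\lambda\|c^k\|_\infty)\le\Psi\le Ne^{\lambda^2T}.
\]
As $N\le n+1$, this gives $\|c^k\|_\infty/T\le2\lambda=\delta_T$ surely. The imputation in round $t$ is independent of $V_t$. Therefore the final total satisfies $\E c^k/T=T^{-1}\sum_t\E\,m^k(V_t)=\E\,m^k(V)$. \qed

The law of the subspace produced by the algorithm is equivariant, by (P1).

\subsection{Proof of Theorem~\ref{thm:cover}}

\begin{lemma}\label{lem:swap}
For each nonempty index set $A$, let $u^A\in\Rb^A$ be a function of $(X_i,Y_i)_{i\in A}$, and suppose that these functions are equivariant under relabelling. Put $O=\{i\le n+1:R_i=1\}$. Under (C1), provided that $\pi(X_{n+1})u^I_{n+1}$ is nonnegative or integrable,
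\[
\E\big[\pi(X_{n+1})u^I_{n+1}\big]=\frac1{n+1}\,\E\sum_{i\in O}u_i^O .
\]
\end{lemma}

\begin{proof}
Given $X_{n+1}$, the indicator $R_{n+1}$ is independent of $Y_{n+1}$ and of the other observations. The left side therefore equals $\E[R_{n+1}u^I_{n+1}]$. When $R_{n+1}=1$ we have $I=O$. Exchangeability of the $n+1$ triples finishes the proof.
\end{proof}

For (a), run the construction on the points of $A$. Let $\bar\eta^A$ be the rank score vector of their true scores, averaged over $V$, and put $u_i^A=w(X_i)\bar\eta_i^A$. Since $V\supset V_0$, we have $\sum_{i\in A}u_i^A=0$. The claim follows from Lemma~\ref{lem:swap} and \eqref{key}. If $\pi=\pi^j$, take $w=1/\pi^j$.

For (b), let model $k$ be correct, and condition on $X_1,\dots,X_{n+1},R_1,\dots,R_n$. By MAR, the outcomes $(Y_i)_{i\in I}$ are independent with their conditional laws given $X_i$, and they are independent of $V$. In the general setting, the true score vector $S$ has the law of $S^k$. In the linear setting it has the law of $v+\sigma S^k$ for some $v\in V_0$. In both cases, (P1) gives $\E\,\eta(S;V)=\E\,m^k(V)$. Now apply \eqref{key} with Proposition~\ref{prop:exact} or~\ref{prop:alg}. \qed

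\subsection{An Inequality for Rank Scores}

Let $S_1,\dots,S_N$ be independent, with Lebesgue densities, finite means, distribution functions $F_i$ and $\tau$-quantiles $q_i$. Let $V\supset V_0$ be a random subspace of dimension at most $d$, independent of $S$. Write $\eta=\eta(S;V)$ and $\rho=\rho_\tau$. Let $U_i\in[-\infty,\infty]$ be the supremum of the values of the $i$th score for which the $i$th rank score is at most $\xi$. Then $U_i$ is independent of $S_i$. By (P2), $\1(S_i>U_i)=\1(\eta_i>\xi)$ almost surely, and averaging over $\xi$ gives
\begin{equation}\label{meaneta}
\P(S_i>U_i\mid S,V)=\eta_i+1-\tau,\qquad \E\eta_i=\tau-\E F_i(U_i).
\end{equation}
Integrals with reversed limits are signed. Define
\[
\Delta_i=\E\int_{q_i}^{U_i}(u-q_i)\,dF_i(u)\ge0 .
\]
For real $a\le b$, let $[u]_a^b$ be the point of $[a,b]$ nearest to $u$, and put
\[
D_i(a,b)=\E\rho(S_i-q_i)-\E\rho\big(S_i-[S_i]_a^b\big).
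\]

\begin{lemma}\label{lem:main}
Suppose that $D_i(a,b)\le\kappa\{F_i(b)-F_i(a)\}+r_i$ for all $i$ and all $a\le b$, where $\kappa\ge0$. Then, for every $v\in V_0$,
\[
\sum_i\Delta_i\le\kappa d+\sum_ir_i+\sum_i(q_i-v_i)\,\E\eta_i .
\]
\end{lemma}

\begin{proof}
By \eqref{meaneta},
\[
\Delta_i=\E\big[(S_i-q_i)\{\1(S_i>q_i)-\1(S_i>U_i)\}\big]=\E\rho(S_i-q_i)-\E[(S_i-q_i)\eta_i].
\]
Sum over $i$, and use (P3) and $\eta\perp v$. This gives
\[
\sum_i\Delta_i=\Big\{\sum_i\E\rho(S_i-q_i)-\E\min_{u\in V}\sum_i\rho(S_i-u_i)\Big\}+\sum_i(q_i-v_i)\E\eta_i .
\]
We bound the term in braces for a fixed $V$. For $\epsilon>0$, let $\hat u$ be the unique minimizer over $V$ of $\sum_i\rho(S_i-u_i)+\epsilon\|u\|^2$, and let $\Lambda_\epsilon$ be the minimum value.

We claim that $\hat u_i=[S_i]_{a_i}^{b_i}$, where $a_i\le b_i$ do not depend on $S_i$. If coordinate $i$ vanishes on $V$, take $a_i=b_i=0$. Otherwise the function
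\[
\varphi(t)=\min\Big\{\sum_{j\ne i}\rho(S_j-u_j)+\epsilon\|u\|^2:\ u\in V,\ u_i=t\Big\}
\]
is finite and strongly convex, and it does not involve $S_i$. Define $a_i\le b_i$ by $\tau-1\in\partial\varphi(a_i)$ and $\tau\in\partial\varphi(b_i)$. The coordinate $\hat u_i$ minimizes $\varphi(t)+\rho(S_i-t)$, and the subgradient condition gives the claim.

In particular, $a_i\le S_i\le b_i$ if and only if $\hat u_i=S_i$. Almost surely at most $d$ points are interpolated in this way. Indeed, the projection of $V$ onto any $d+1$ coordinates is a proper subspace, and $S$ has a density. (This count is the usual degrees of freedom of quantile regression; see \citealp{li2008}.) Hence $\sum_i\E\{F_i(b_i)-F_i(a_i)\}\le d$, and
\[
\sum_i\E\rho(S_i-q_i)-\E\Lambda_\epsilon\le\sum_i\E D_i(a_i,b_i)\le\kappa d+\sum_ir_i .
\]
As $\epsilon\downarrow0$, the value $\Lambda_\epsilon$ decreases to the unpenalized minimum, and it is dominated by $\sum_i\rho(S_i)$. This proves the lemma.
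\end{proof}

To verify the hypothesis of the lemma, drop the index $i$ and put $c=[q]_a^b$. We have
\begin{equation}\label{Dbound}
\begin{split}
D(a,b)&=\tau\int_q^b(1-F)+(1-\tau)\int_a^qF\\
&\le\int_a^bF(1-F)-\int_q^c(F-\tau).
\end{split}
\end{equation}
If $a\le q\le b$, the inequality holds because $\tau\le F$ to the right of $q$ and $1-\tau\le1-F$ to its left. If $q<a$, the first line equals $\tau\int_a^b(1-F)-\int_q^a(F-\tau)$, and the same observation applies. The case $q>b$ is symmetric. The subtracted integral is always nonnegative.

\subsection{Proof of Theorem~\ref{thm:accuracy}}

Fix a configuration $x_1,\dots,x_N$, and let $S_i$ be the true scores. Put $h_i=h(x_i)$ and $H=\sum_ih_i$. Consider a subinterval of $[0,1]$ with length $\ell$ and probability $u$ under $F_i$. The score is uniform under $\hat f$, so the triangle inequality in $L^2$ gives $(\sqrt\ell-\sqrt u)^2\le h_i$. Total variation is at most $\sqrt{h_i}$. Therefore
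\begin{equation}\label{hell}
\ell\le2u+2h_i,\qquad u\le2\ell+2h_i,\qquad |q_i-\tau|\le\sqrt{h_i}.
\end{equation}
By \eqref{Dbound}, $D_i(a,b)\le\frac14|[a,b]\cap[0,1]|$. So Lemma~\ref{lem:main} applies with $\kappa=1/2$ and $r_i=h_i/2$.

Let $t_i=|F_i(U_i)-\tau|$ and $Q=\sum_i\E t_i^2$. Take $v=(\tau,\dots,\tau)$ in the lemma. By \eqref{meaneta}, \eqref{hell} and the Cauchy--Schwarz inequality,
\[
\sum_i\Delta_i\le d/2+H/2+\sqrt{HQ}.
\]
For a bound in the other direction, choose $q'$ between $q_i$ and $U_i$ that halves the probability between them. By \eqref{hell}, $|q'-q_i|\ge t_i/4-h_i$. The probability between $q'$ and $U_i$ is $t_i/2$, so
\[
\int_{q_i}^{U_i}(u-q_i)\,dF_i(u)\ge\frac{t_i}2\Big(\frac{t_i}4-h_i\Big)\ge\frac{t_i^2}8-\frac{h_i}2 .
\]
Combining the two bounds,
\[
Q\le4d+8H+8\sqrt{HQ}\le4d+40H+Q/2 ,
\]
that is, $Q\le8d+80H$. At the test point, $F_N(U_N)=\Gamma_\tau$. Apply Lemma~\ref{lem:swap} with $u_i^A$ equal to the expectation of $t_i^2$ given the covariates in $A$. Since $\E\sum_{i\in O}h(X_i)=(n+1)\E[\pi h]$, we obtain \eqref{acc}. The only properties of $V$ that we used are those in the last sentence of the theorem.

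For the default pilot we use a standard likelihood argument. Suppose $f\in\mathcal F$, and let $L$ be its training likelihood. Put
\[
\bar h_k=\E\Big[\pi(X)\int\Big\{\sqrt{f^k(y\mid X)}-\sqrt{f(y\mid X)}\Big\}^2dy\Big].
\]
Then $\P(\hat k=k)\le\E\sqrt{L_k/L}\le(1-\bar h_k/2)^n$. Hence $\P(\bar h_{\hat k}>t)\le Ke^{-nt/2}$, and $\E\bar h_{\hat k}\le2(1+\log K)/n$. The squared Hellinger distance is convex and at most $2$, so \eqref{pilot} gives $\E[\pi h]\le(4+2\log K)/n$. This yields \eqref{acc2}, because $2+\log K\le K+1$. \qed

\subsection{Proof of Theorem~\ref{thm:length}}

By (P1), in the linear setting we may assume $\beta=0$ and $\sigma=1$. Let $\tau\in\{\alpha/2,1-\alpha/2\}$ and $\gamma=\alpha/2$. Constants $C$ depend only on $\alpha$ and $B$. Write $F$ and $f$ for the true conditional distribution function and density of $Y$ at a given covariate, and $q$ for the $\tau$-quantile. By (C3), $f\ge f_0:=(\gamma/2)^3/B$ wherever $F\in[\gamma/2,1-\gamma/2]$. Consequently $|q|\le C$ and $|C^\ast(x)|\le1/f_0$.

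\emph{Step 1: realized coverage in the linear setting.} Let $a\le b$ and $u=F(b)-F(a)$. By (C3),
\begin{equation}\label{root}
\int_a^bF(1-F)\le B\int_{F(a)}^{F(b)}\frac{dt}{\sqrt{t(1-t)}}\le4B\sqrt u ,
\end{equation}
where we used $\{t(1-t)\}^{-1/2}\le t^{-1/2}+(1-t)^{-1/2}$. This also shows that $F$ has a finite mean. Put $u_0=\min\{\gamma/4,\ \gamma^4/(32B^2)^2\}$, and let $c$ be as in \eqref{Dbound}. There are three cases.
\begin{itemize}
\item If $u\ge u_0$, then $D(a,b)\le4Bu/\sqrt{u_0}$.
\item If $u<u_0$ and $|F(c)-\tau|\le\gamma/2$, then $[F(a),F(b)]\subset[\gamma/4,1-\gamma/4]$. The first inequality in \eqref{root} gives $D(a,b)\le4Bu/\gamma$.
\item If $u<u_0$ and $|F(c)-\tau|>\gamma/2$, then $f\le B$ gives $\int_q^c(F-\tau)\ge\gamma^2/(8B)\ge4B\sqrt{u_0}$. Hence $D(a,b)\le0$.
\end{itemize}
So Lemma~\ref{lem:main} holds with $\kappa=C$ and $r_i=0$. Take $v=0$. Since a model is correct, $|\E\eta_i|\le\delta_T$ for every $i$, and therefore $\sum_i\Delta_i\le C(d+N\delta_T)$. Also $|y-q|\ge|F(y)-\tau|/B$, which gives $\Delta_i\ge\E\{F_i(U_i)-\tau\}^2/(2B)$. Lemma~\ref{lem:swap} now proves the last assertion of the theorem. Together with Theorem~\ref{thm:accuracy}, we have in both settings
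\begin{equation}\label{mse}
\E(\Gamma_\tau-\tau)^2\le\frac C{\pi_0}\Big(\frac dn+\delta_T\Big).
\end{equation}

\emph{Step 2: one endpoint.} Let $U$ be the endpoint of the half-line $\hat C_\tau$ on the outcome scale, and let $\tilde U$ be its projection onto $W_M(X_{n+1})$. Put $t=F(U)-\tau=\Gamma_\tau-\tau$. We claim that
\begin{equation}\label{lin}
\big|\tilde U-q-t/f(q)\big|\le CMt^2 .
\end{equation}
If $|t|\le\min(\gamma/2,f_0)$, then $|U-q|\le|t|/f_0\le1$, so $\tilde U=U$. The Lipschitz condition gives $|t-f(q)(U-q)|\le Bt^2/(2f_0^2)$, and \eqref{lin} follows. Otherwise $t^2$ is bounded below and the left side of \eqref{lin} is at most $M+2/f_0$.

The factor $1/f(q)\le1/f_0$ depends only on $X_{n+1}$. Theorem~\ref{thm:cover}(b) gives $|\E(t\mid X_{n+1})|\le\delta_T$. Hence
\[
|\E(\tilde U-q)|\le\delta_T/f_0+CM\,\E t^2 .
\]

\emph{Step 3: both endpoints.} Mark the lower and upper levels by $-$ and $+$. Then
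\[
|\hat C_{\mathrm{MR}}\cap W_M|=\tilde U_+-\tilde U_-+\max(\tilde U_--\tilde U_+,0).
\]
If the last term is positive, then $F(U_-)\ge F(U_+)$, so $t_--t_+\ge1-\alpha$. That term is at most $2M+1/f_0$, and hence at most $CM(t_-^2+t_+^2)$. Take expectations, and use Step 2 and \eqref{mse}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the local perturbation idea behind the impossibility result of \citet{lei2014}. Let $g(y)=\max(1-|y|,0)$. Take disjoint intervals $A_2,\dots,A_K\subset[0,1]$, each of length $\tau/(4n\pi_0)$. Put $f^1(y\mid x)=g(y)$. For $k\ge2$, put $f^k(y\mid x)=g(y-2)$ if $x\in A_k$, and $f^k(y\mid x)=g(y)$ otherwise. These densities satisfy (C3) with an absolute constant.

The data under models $1$ and $k$ can be coupled to agree unless some complete case falls in $A_k$. That event has probability at most $2n\pi_0|A_k|=\tau/2$. Write $\E_1$ for expectation under model $1$. Validity under model $k$ implies
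\begin{equation}\label{other}
\E_1\int_{\hat C(x)}g(y-2)\,dy\ge\tau/2\qquad\text{for almost every }x\in A_k .
\end{equation}
Since $g\le1$, we get $\E_1|\hat C(x)\cap[1,3]|\ge\tau/2$ for these $x$.

Under model $1$ the oracle interval is $C^\ast=\{g\ge\theta\}$ for some $\theta>0$. For any measurable set $E\subset[-1,1]$,
\[
|E|-|C^\ast|\ge\theta^{-1}\Big(\int_Eg-\tau\Big).
\]
Validity under model $1$ therefore gives $\E_1|\hat C(x)\cap[-1,1]|\ge|C^\ast|$ for almost every $x$. Adding the two bounds and integrating over $x$, the excess length is at least $(K-1)\{\tau/(4n\pi_0)\}(\tau/2)$. This is the first claim.

If $\hat C(x)$ is a lower half-line, \eqref{other} shows that for almost every $x\in A_k$ it contains $(-\infty,1]$ with probability at least $\tau/2$ under model $1$. On that event $\Gamma=1$. Hence
\[
\E_1[\pi(X_{n+1})(\Gamma-\tau)^2]\ge\pi_0\,(K-1)\,\frac{\tau}{4n\pi_0}\cdot\frac\tau2\,(1-\tau)^2 ,
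\]
which is the second claim. \qed

\end{document}
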